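# On the norm convergence of the iterates of an anchored variant of "FISTA"

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization, in a Hilbert space, of a sum $F=f+g$ of two convex, l.s.c. and proper functions, where $\nabla f$ is $L$-Lipschitz and a minimizer exists. Chambolle and Dossal proved that the iterates of FISTA converge weakly when $t_n=(n+a-1)/a$ with $a>2$. It is now known that they need not converge in norm.

We modify the algorithm, keeping one gradient and one proximal step per iteration. For every $a>2$ and every step $\gamma\le 1/L$, the new iterates converge in norm to the minimizer $x^\dagger$ closest to the starting point $x_0$. The error $F(x_n)-\min F$ is $o(1/n^2)$, and at most $\frac{a(a-1)\|x_0-x^\dagger\|^2}{2\gamma(n+a-1)(n+a-2)}$. For $a=2$ the convergence is in general only weak. A slowly varying choice of parameters keeps norm convergence and gives, for $\gamma=1/L$, the bound $(1+o(1))L\|x_0-x^\dagger\|^2/n^2$. Asymptotically this is half the bound of FISTA, and it is the best dimension-free bound for deterministic first-order methods.

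## Introduction

Let $\mathcal H$ be a real Hilbert space. Let $f:\mathcal H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex, l.s.c. and proper. We study
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{1}$$
and we suppose that the set $S$ of solutions is not empty.

The FISTA algorithm of Beck and Teboulle [5] solves (1) with an error $O(1/n^2)$ on the values. Chambolle and Dossal [8, Theorem 3] showed that its iterates converge weakly for the parameters $t_n=(n+a-1)/a$, $a>2$. This choice multiplies the error bound by about $a^2/4$. Attouch and Peypouquet [3] then obtained the decay $o(1/n^2)$ for the same parameters.

The loss in the constant was removed in 2025. Jang and Ryu [14] proved convergence with the original parameters for smooth problems in finite dimension, and Boţ, Fadili and Nguyen [7] proved weak convergence for (1). Finally, Bauschke and Tung [4] gave a problem on which no choice of non negative momentum coefficients yields convergence in norm. To strengthen the conclusion of [8] in this way, one must therefore change the iteration itself.

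A classical way to force norm convergence is to pull the iterates towards a fixed anchor, as in Halpern's method [11, 23]. Inertial methods with a vanishing Tikhonov term [2, 15, 17] follow this idea. In the fixed-step results known to us, norm convergence of the whole sequence comes with a decay $O(n^{-p})$, $p<2$. A continuous dynamic combining strong convergence with the exponent $2$ is studied in [1].

The constant in the bound of FISTA is not optimal either. For $g=0$, the optimized gradient method of Kim and Fessler [16] gains a factor $2$ and matches the lower bound of Drori [9]; see also Güler [10] for $f=0$. For (1), OptISTA [13] is exactly optimal, but its coefficients depend on a number of iterations fixed in advance. The bound proved in [6] for the proximal method of [22] has a larger constant.

We show that one algorithm, with no prescribed horizon, can have all the following properties on every problem (1):

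- its iterates converge in norm, to the projection of the starting point on $S$;
- the error on the values is $o(1/n^2)$;
- its error bound is at most that of [5] at every iteration, and is asymptotically the optimal one when $\gamma=1/L$.

To our knowledge this combination is new. We do not give a rate for the convergence of the iterates.

Section 1 defines the algorithm. Section 2 bounds the values, and Section 3 proves the convergence of the iterates. The last section shows by an example that our divergence condition on the anchor, which amounts to $a>2$, cannot be dropped.

## 1 Notation and definitions

We fix $x_0\in\mathcal H$ and $\gamma\in\,]0,1/L]$. We denote by $x^\dagger$ the projection of $x_0$ on $S$, and we set
$$R:=\|x_0-x^\dagger\|,\qquad w_n:=F(x_n)-\min F,\qquad \operatorname{Prox}_h(x):=\arg\min_y\ h(y)+\tfrac12\|x-y\|^2 .$$
Starting from $y_0=x_0$, FISTA computes
$$x_n=\operatorname{Prox}_{\gamma g}\big(y_{n-1}-\gamma\nabla f(y_{n-1})\big),\quad u_n=x_{n-1}+t_n(x_n-x_{n-1}),\quad y_n=\Big(1-\frac1{t_{n+1}}\Big)x_n+\frac{u_n}{t_{n+1}}.\tag{2}$$
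If $t_1=1\le t_n$ and $t_{n+1}^2-t_{n+1}\le t_n^2$, then $w_n\le R^2/(2\gamma t_n^2)$, see [5, 8]. The largest such sequence is
$$\tau_1=1,\qquad \tau_{n+1}=\tfrac12+\sqrt{\tau_n^2+\tfrac14},$$
and it satisfies $\tau_n\sim n/2$.

Our algorithm depends on two nondecreasing sequences $(t_n)_{n\ge1}$ and $(s_n)_{n\ge1}$, with $t_1=1<t_2$ and $s_1=0$. We define
$$b_n:=t_n+s_n,\qquad A_n:=t_nb_n,\qquad \theta_n:=\frac{A_{n+1}-b_{n+1}}{A_n}=\Big(1-\frac1{t_{n+1}}\Big)\frac{A_{n+1}}{A_n},\qquad \nu_n:=\frac{s_{n+1}}{\theta_n}.\tag{3}$$
The parameters are called *admissible* if
$$\forall n\ge1\qquad \theta_n\le1\quad\text{and}\quad \nu_n(\nu_n+t_{n+1})\le A_n.\tag{4}$$

Let $y_0=u_0=\hat u_0=r_0=x_0$ and $q_0=0$. For $n\ge1$, the iterates are defined by
$$p_n=\gamma\nabla f(y_{n-1}),\qquad q_n\in\gamma\,\partial g(r_n),\tag{5}$$
$$u_n=\hat u_{n-1}-t_n(p_n+q_n)-s_n(p_n+q_{n-1}),\tag{6}$$
$$A_nx_n=(A_n-t_n)r_{n-1}+t_nu_n,\qquad (A_n+\nu_n)r_n=A_nx_n+\nu_nu_n,\tag{7}$$
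$$z_n=y_{n-1}-p_n-q_n,\qquad \hat u_n=\theta_nu_n+(1-\theta_n)x_0,\tag{8}$$
$$A_{n+1}y_n=\theta_nA_nz_n+s_{n+1}u_n+t_{n+1}\hat u_n.\tag{9}$$

Relations (5)–(7) are solved by a single proximal step. Indeed, set
$$\mu_n=\frac{t_n+\nu_n}{A_n+\nu_n},\qquad \tilde r_n=(1-\mu_n)r_{n-1}+\mu_n(\hat u_{n-1}-b_np_n-s_nq_{n-1}).$$
They then give $r_n=\tilde r_n-\mu_nt_nq_n$, that is
$$r_n=\operatorname{Prox}_{\mu_nt_n\gamma g}(\tilde r_n),\qquad q_n=\frac{\tilde r_n-r_n}{\mu_nt_n}.$$

The parameter $\theta_n$ governs the anchor. The parameter $s_n$ makes use of a second residual, $p_n+q_{n-1}$, which is available at no cost. When $s_n\equiv0$, one has $x_n=r_n=z_n$ (see Lemma 2), and the algorithm is (2) with one more term:
$$y_n=\Big(1-\frac1{t_{n+1}}\Big)x_n+\frac{u_n}{t_{n+1}}+\frac{1-\theta_n}{t_{n+1}}(x_0-u_n).\tag{10}$$
If moreover $t_n=\tau_n$, then $\theta_n=1$ and we recover FISTA.

We shall use three choices of parameters.

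- **(A)** $a\ge2$, $t_n=\frac{n+a-1}{a}$ and $s_n=0$.
- **(B)** $a\ge2$, $t_n=\frac{n+a-1}{a}$ and $s_n=\frac{t_n-1}{a-1}$.
- **(C)** $t_{n+1}=t_n+\frac12-\delta_n$ and $s_n=(t_n-1)(t_n-\frac12)/t_n$, where $\delta_1=0$ and $\delta_n=\frac1{20\log(n+1)}$ for $n\ge2$.

**Lemma 1.** *These choices are admissible. For (A) and (B), $1-\theta_n\sim(a-2)/n$ if $a>2$, and $\sum(1-\theta_n)<\infty$ if $a=2$. For (C), $A_n\sim n^2/2$ and $1-\theta_n\sim1/(5n\log n)$.*

*Proof.* For (A), $\nu_n=0$ and $1-\theta_n=\frac{(a-2)n+(a-1)^2}{(n+a-1)^2}$.

For (B), one finds
$$A_n=\frac{(n+a-1)(n+a-2)}{a(a-1)},\qquad\theta_n=\frac n{n+a-2},\qquad \nu_n=\frac{n+a-2}{a(a-1)},\tag{11}$$
and $\nu_n+t_{n+1}=\frac{n+a-2/a}{a-1}\le n+a-1=A_n/\nu_n$.

For (C), both sequences increase and $A_n=2t_n^2-\frac32t_n+\frac12$. Write $t=t_{n+1}$. Then $\nu_n=(t-\frac12)A_n/A_{n+1}\le t-\frac12$, so that
$$\nu_n(\nu_n+t)\le \frac{A_n}{A_{n+1}}\big(t-\tfrac12\big)\big(2t-\tfrac12\big)\le A_n .$$
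Moreover
$$A_n(1-\theta_n)=\delta_n\big(4t-\tfrac72\big)+2\delta_n^2-\frac{t-2}{4t}.\tag{12}$$
This is non negative if $t\le2$. If $t>2$, then $n\ge2$ and (12) is at least $(t-2)(4\delta_n-\frac1{4t})$. Since all the $\delta_k$ are at most $1/20$, we have $16t\ge7.2n+16.8\ge20\log(n+1)$, and (12) is again non negative. The equivalents follow from $t_n\sim n/2$ and (12). ∎

## 2 Some results on the values

We first recall the limit on what a first-order method can achieve.

**Theorem 1** (Drori [9]). *Let $n\ge1$ and $L,R>0$. Consider a deterministic method which returns a point after $n$ evaluations of $(f,\nabla f)$, in a Euclidean space of large enough dimension. Its worst-case error, over convex functions $f$ with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$, is at least*
$$\frac{2LR^2}{\big(1+\sqrt{1+8\tau_n^2}\big)^2}\sim\frac{LR^2}{n^2}.$$

For $\gamma=1/L$, the bound of FISTA is equivalent to $2LR^2/n^2$. Our algorithm satisfies the following estimate.

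**Theorem 2.** *If the parameters are admissible, the sequence defined by (5)–(9) satisfies, for all $n\ge1$,*
$$w_n\le\frac{R^2}{2\gamma\,t_n(t_n+s_n)}.\tag{13}$$

With (A), the anchor thus leaves the bound of [8] unchanged. The other two choices improve it.

**Corollary 1.** *For (B),*
$$w_n\le\frac{a(a-1)R^2}{2\gamma(n+a-1)(n+a-2)}.$$
*For (C), the right-hand side of (13) is equivalent to $R^2/(\gamma n^2)$, which matches Theorem 1 when $\gamma=1/L$. For (C), and for (B) with $a\le13/6$, it is at most $R^2/(2\gamma\tau_n^2)$ for every $n\ge1$.*

*Proof.* In view of Lemma 1 and (11), only the inequality $A_n\ge\tau_n^2$ remains to be checked.

One has $\tau_{n+1}-\tau_n\le\frac{\sqrt5-1}2<\frac58$. For (B) with $a\le 13/6$, it follows that
$$A_n=\Big(1+\frac{n-1}a\Big)\Big(1+\frac{n-1}{a-1}\Big)\ge\Big(1+\frac{n-1}{\sqrt{a(a-1)}}\Big)^2\ge\Big(1+\frac58(n-1)\Big)^2\ge\tau_n^2 .$$

For (C), since $\tau_{n+1}^2-\tau_{n+1}=\tau_n^2$, it is enough by induction to show $A_{n+1}-A_n\ge\sqrt{A_{n+1}}$. This holds for $n=1$, as $A_1=1$ and $A_2=11/4$. For $n\ge2$, we have $t=t_{n+1}\ge\frac{39}{20}$ and $\Delta=t_{n+1}-t_n\in[\frac9{20},\frac12]$. Hence
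$$A_{n+1}-A_n=\Delta\big(4t-\tfrac32-2\Delta\big)\ge\tfrac9{20}\big(4t-\tfrac52\big).$$
The square of the last term exceeds $A_{n+1}$ by more than $1.24t^2-2.55t+0.76$, which is positive for such $t$. ∎

The proof of Theorem 2 needs two lemmas. Let
$$W_1=1,\qquad W_{n+1}=\frac{W_n}{\theta_n},\qquad C_n=t_ns_n,\qquad \bar u_n=\frac{s_nu_{n-1}+t_nu_n}{b_n},$$
so that $A_n=t_n^2+C_n$. Since $C_{n+1}\ge\theta_nC_n$, we can define convex combinations $\bar q_n$ of the vectors $q_i$ by $\bar q_1=q_1$ and
$$C_{n+1}\bar q_{n+1}=\theta_nC_n\bar q_n+(C_{n+1}-\theta_nC_n)q_n,\tag{14}$$
with $\bar q_{n+1}=q_n$ if $C_{n+1}=0$.

**Lemma 2.** *Relations (6)–(9) imply, for all $n\ge1$,*
$$x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac{\bar u_n}{t_n}=\frac1{W_nA_n}\sum_{i=1}^nW_ib_i\bar u_i,\qquad W_nA_n=\sum_{i=1}^nW_ib_i,\tag{15}$$
$$A_n(z_n+q_n-x_n)=t_n^2q_n+C_n\bar q_n.\tag{16}$$

*Proof.* For $n=1$ these hold because $x_1=u_1=z_1$. By (3), $A_{n+1}-t_{n+1}=\theta_n(A_n+\nu_n)$, so (7) gives
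$$A_{n+1}x_{n+1}=\theta_nA_nx_n+s_{n+1}u_n+t_{n+1}u_{n+1}.$$
Together with $A_{n+1}=\theta_nA_n+b_{n+1}$, this proves (15). Subtracting the same relation from (9), and using (6) and (8), we get
$$A_{n+1}(z_{n+1}-x_{n+1})=\theta_nA_n(z_n-x_n)+C_{n+1}(q_n-q_{n+1}).$$
By (14) and induction, $A_n(z_n-x_n)=C_n(\bar q_n-q_n)$, which is (16). ∎

We now normalize the problem. By co-coercivity of $\nabla f$ and monotonicity of $\partial g$, the gradient $\nabla f$ takes a single value $c$ on $S$. We replace $f$ and $g$ by $\gamma(f-\langle c,\cdot\rangle)$ and $\gamma(g+\langle c,\cdot\r�rangle)$, and $\gamma$ by $1$. This shifts $p_n$ and $q_n$ by opposite constants and leaves $x_n,y_n,z_n,u_n,r_n$ unchanged. After subtracting constants, we may assume in the proofs of this section and the next that
$$\gamma=1,\qquad \nabla f\text{ is 1-Lipschitz},\qquad f,g\ge0,\qquad f=g=0\text{ on }S.$$

As in the analysis of the optimized gradient method [21], we use $\varphi(y)=f(y)-\frac12\|\nabla f(y)\|^2$ and $y^+=y-\nabla f(y)$. Two standard inequalities [19, Theorem 2.1.5] then read
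$$f(x)\le\varphi(y)+\tfrac12\|x-y^+\|^2,\qquad \varphi(y)\le\varphi(x)+\langle\nabla f(y),y^+-x^+\rangle.\tag{17}$$
In particular $\varphi\ge0$. Note also that $y_{n-1}^+=z_n+q_n$.

For $x^*\in S$ we define
$$
\begin{aligned}
H_n&=A_n\varphi(y_{n-1})+\tfrac12\|u_n-x^*\|^2+\tfrac12t_n^2\|q_n\|^2+\tfrac12C_n\|\bar q_n\|^2,\\
E_n&=H_n+(A_n-t_n)g(r_{n-1})+t_n\langle q_n,u_n-x^*\rangle,\\
E_n'&=H_n+(A_n+\nu_n)g(r_n)-\nu_n\langle q_n,u_n-x^*\rangle,\\
\bar E_n&=(\nu_nE_n+t_nE'_n)/(t_n+\nu_n).
\end{aligned}
$$
The term in $g(r_0)$ has coefficient zero and is omitted. The quantities $E_n$ and $E_n'$ are the energies before and after the $n$-th proximal step. The scalar products cancel in $\bar E_n$.

**Lemma 3.** *Assume (4), and let $v_n=u_n-\nu_n(p_{n+1}+q_n)$. Then $E_1\le\frac12\|x_0-x^*\|^2$ and, for all $n\ge1$,*
$$E'_n\le\bar E_n\le E_n,\tag{18}$$
$$\bar E_n\ge H_n+A_ng(x_n)\ge A_nF(x_n)+\tfrac12\|u_n-x^*\|^2,\tag{19}$$
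$$E_{n+1}\le\theta_nE'_n+\frac{1-\theta_n}2\Big(\|x_0-x^*\|^2-\theta_n\|v_n-x_0\|^2\Big).\tag{20}$$

*Proof.* By translation we take $x^*=0$. Since $u_1+q_1=x_0-p_1$, (17) gives
$$E_1=\varphi(x_0)+\tfrac12\|x_0-p_1\|^2\le\langle p_1,x_0-p_1\rangle+\tfrac12\|x_0-p_1\|^2\le\tfrac12\|x_0\|^2 .$$

*Proof of (18).* We add the inequalities $g(r_n)\le g(r_{n-1})+\langle q_n,r_n-r_{n-1}\rangle$ and $g(r_n)\le\langle q_n,r_n\rangle$, with weights $A_n-t_n$ and $t_n+\nu_n$. By (7), the result is
$$(A_n+\nu_n)g(r_n)\le(A_n-t_n)g(r_{n-1})+(t_n+\nu_n)\langle q_n,u_n\rangle,$$
that is $E'_n\le E_n$.

*Proof of (19).* Eliminating $u_n$ in (7) yields
$$\nu_n(A_n-t_n)r_{n-1}+t_n(A_n+\nu_n)r_n=(t_n+\nu_n)A_nx_n .$$
The first inequality then follows from the convexity of $g$. For the second, (17), (16) and the convexity of the squared norm give
$$A_nf(x_n)\le A_n\varphi(y_{n-1})+\tfrac12A_n\|z_n+q_n-x_n\|^2\le H_n-\tfrac12\|u_n\|^2.\tag{21}$$

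*Proof of (20).* We write $t,s,p$ for $t_{n+1},s_{n+1},p_{n+1}$, and $\theta,\nu,q,u,\hat u,v$ for the quantities of index $n$. Thus $s=\theta\nu$. Let
$$\hat v=\theta v+(1-\theta)x_0=\hat u-s(p+q).$$
Then $u_{n+1}+tq_{n+1}=\hat v-tp$ and $u-\nu q=v+\nu p$. The terms in $g(r_n)$ cancel in $E_{n+1}-\theta E_n'$. Completing the squares, we find $E_{n+1}-\theta E_n'=I_1+I_2+I_3$, with
$$
\begin{aligned}
I_1&=A_{n+1}\varphi(y_n)-\theta A_n\varphi(y_{n-1}),\\
I_2&=\tfrac12\|\hat v-tp\|^2-\tfrac\theta2\|v+\nu p\|^2,\\
I_3&=\tfrac12C_{n+1}\|\bar q_{n+1}\|^2-\tfrac\theta2C_n\|\bar q_n\|^2-\tfrac\theta2(t_n^2-\nu^2)\|q\|^2 .
\end{aligned}
$$

We apply the second inequality of (17) at $y=y_n$, with $x=y_{n-1}$ and $x=0$, and with weights $\theta A_n$ and $b_{n+1}$. By (9),
$$I_1\le\langle p,A_{n+1}y_n^+-\theta A_ny_{n-1}^+\rangle=\langle p,\ su+t\hat u-\theta A_nq-A_{n+1}p\rangle .$$
Expanding the squares in $I_2$ gives
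$$I_2=J-\langle p,sv+t\hat v\rangle+\tfrac12(t^2-s\nu)\|p\|^2,\qquad J:=\tfrac12\|\hat v\|^2-\tfrac\theta2\|v\|^2 .$$

Let $m=\theta A_n-s(\nu+t)$, which is non negative by (4). We have
$$s(u-v)+t(\hat u-\hat v)=s(\nu+t)(p+q),\qquad A_{n+1}=t^2+ts,\qquad t^2-s\nu=m+b_{n+1}.$$
Therefore
$$I_1+I_2\le J-m\langle p,q\rangle-\tfrac12(m+b_{n+1})\|p\|^2\le J+\tfrac m2\|q\|^2 .$$
On the other hand, (14) and convexity give
$$I_3\le\tfrac12\big(ts-\theta C_n-\theta t_n^2+s\nu\big)\|q\|^2=-\tfrac m2\|q\|^2 .$$
Hence $E_{n+1}-\theta E_n'\le J=\frac{1-\theta}2\big(\|x_0\|^2-\theta\|v-x_0\|^2\big)$. ∎

*Proof of Theorem 2.* By (18), (20) and induction, $E_n\le\frac12\|x_0-x^*\|^2$ for all $n$. We take $x^*=x^\dagger$ and use (18) and (19). ∎

## 3 Convergence of the iterates

We now come to the main result.

**Theorem 3.** *Let the parameters be admissible, with $t_n\to\infty$.*

*(i) If $\sum(1-\theta_n)<\infty$, then $(x_n)$, $(y_n)$ and $(r_n)$ converge weakly to the same minimizer of $F$.*

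*(ii) Suppose that $\sum(1-\theta_n)=\infty$, that $(1-\theta_n)$ is equivalent to a positive nonincreasing sequence, and that $s_n/t_n$ has a limit. Then $(x_n)$, $(y_n)$, $(r_n)$ and $(u_n)$ converge in norm to $x^\dagger$, and*
$$t_n^2w_n\to0,\qquad t_n\|x_n-x_{n-1}\|\to0.$$

With Lemma 1, this gives the announced improvement of [8, Theorem 3].

**Corollary 2.** *For (A) and (B) with $a>2$, and for (C), one has $\|x_n-x^\dagger\|\to0$ and $w_n=o(1/n^2)$, together with the bound (13). For (A) and (B) with $a=2$, the iterates converge weakly to a minimizer.*

Part (i) is proved by comparing the energies attached to two minimizers, an idea taken from [14, 7]. Part (ii) follows the usual argument for Halpern's method [11, 23]. The weights $W_n$ play the role of the growing regularization in dual averaging [20]. Two points differ from Halpern's setting:

1. There is no nonexpansive map. It is the whole energy, including $A_nw_n$, that is contracted in (20).
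2. The anchor acts on $v_n$, whose weak cluster points are not known a priori to be minimizers. We only control the means of this sequence.

We begin with three remarks, in the normalized setting of Section 2.

1. By (3) and (4), $1-1/t_{n+1}\le\theta_n\le1$. Hence $\theta_n\to1$, $A_{n+1}/A_n\to1$ and $t_{n+1}/t_n\to1$. Moreover $\nu_n(\nu_n+t_{n+1})\le A_{n+1}\le t_{n+1}(t_{n+1}+\nu_n)$, so $s_{n+1}\le\nu_n\le t_{n+1}$.

2. Since $H_n\le E_n$ is bounded, so are $(u_n)$ and $(t_nq_n)$. By (6) and (15), the sequences $(t_np_n)$, $(v_n)$ and $(x_n)$ are bounded too. Then (7) gives $r_n-x_n\to0$, and (21) gives $y_{n-1}-x_n=p_n+(z_n+q_n-x_n)\to0$.

3. Since $w_n\to0$, every weak cluster point of $(x_n)$ belongs to $S$. The characterization of the projection then yields
$$\limsup_n\ \langle x_0-x^\dagger,x_n-x^\dagger\rangle\le0.\tag{22}$$

We also need a one-sided form of a classical comparison between weighted means.

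**Lemma 4.** *Let $(h_n)$ be a bounded real sequence. Let $m_n>0$ and $m_n'\ge0$ be such that $\sum m_n'=\infty$ and $m'_n\sim\varepsilon_nm_n$, where $(\varepsilon_n)$ is positive and nonincreasing. Then*
$$\limsup_N\frac{\sum_{n\le N}m_nh_n}{\sum_{n\le N}m_n}\le0\quad\Longrightarrow\quad\limsup_N\frac{\sum_{n\le N}m'_nh_n}{\sum_{n\le N}m'_n}\le0 .$$

*Proof.* As $(h_n)$ is bounded and $\sum m_n'=\infty$, we may suppose $m_n'=\varepsilon_nm_n$. Let $\delta>0$. The partial sums $P_N=\sum_{n\le N}m_n(h_n-\delta)$ are bounded above by some $K\ge0$. Hence
$$\sum_{n\le N}m_n'(h_n-\delta)=\varepsilon_NP_N+\sum_{n<N}(\varepsilon_n-\varepsilon_{n+1})P_n\le\varepsilon_1K .$$
We divide by $\sum_{n\le N}m'_n$, and let $N\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 3.* (i) Let $x^*\in S$. By Lemma 3,
$$0\le E_{n+1}\le E_n+\tfrac12(1-\theta_n)\|x_0-x^*\|^2,$$
so $(E_n)$ converges. By (18) and (20), $(E_n')$ and $(\bar E_n)$ have the same limit.

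Now $\bar E_n$ depends on $x^*$ only through $\frac12\|u_n-x^*\|^2$. Consequently $\langle u_n,x^*-x^{**}\rangle$ converges for all $x^*,x^{**}\in S$, and by (15) so does $\langle x_n,x^*-x^{**}\rangle$. If $x^*$ and $x^{**}$ are weak cluster points of $(x_n)$, this forces $\|x^*-x^{**}\|^2=0$. Remarks 2 and 3 conclude.

(ii) We first compare the means of $(v_n)$ with $(x_n)$. Let $\kappa=\lim s_n/b_n=\lim\nu_n/b_{n+1}$, and let $\tilde u_n=u_n+t_nq_n$, which is bounded. By (6) and Remarks 1 and 2,
$$\tilde u_{n+1}-\tilde u_n+b_{n+1}(p_{n+1}+q_n)=\hat u_n-u_n+(t_{n+1}-t_n)q_n\longrightarrow0$$
in norm. It follows that
$$v_n-u_n=\kappa(\tilde u_{n+1}-\tilde u_n)+o(1).$$
By the definition of $\bar u_{n+1}$, we also have $\bar u_{n+1}-u_n=(1-\kappa)(u_{n+1}-u_n)+o(1)$. The bounded sequence $\zeta_n=\kappa\tilde u_n-(1-\kappa)u_n$ thus satisfies
$$v_n=\bar u_{n+1}+\zeta_{n+1}-\zeta_n+o(1).\tag{23}$$

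Let $m_n=W_{n+1}b_{n+1}$. This sequence is nondecreasing, and $\sum_{n\le N}m_n=m_Nt_{N+1}-1$ by (15). Summation by parts gives
$$\Big\|\sum_{n\le N}m_n(\zeta_{n+1}-\zeta_n)\Big\|\le2m_N\sup_n\|\zeta_n\| .$$
Since $t_N\to\infty$, (23) and (15) imply
$$\frac{\sum_{n\le N}m_nv_n}{\sum_{n\le N}m_n}-x_{N+1}\longrightarrow0.\tag{24}$$

We now take $x^*=x^\dagger$ and set
$$h_n=\langle x_0-x^\dagger,v_n-x^\dagger\rangle+\tfrac12(1-\theta_n)\|v_n-x_0\|^2 .$$
This sequence is bounded and its last term tends to $0$. By (22) and (24), its means with weights $m_n$ have a non positive upper limit.

Since $R^2-\|v_n-x_0\|^2\le2\langle x_0-x^\dagger,v_n-x^\dagger\rangle$, Lemma 3 gives $E_{n+1}\le\theta_nE_n+(1-\theta_n)h_n$. Multiplying by $W_{n+1}$ and summing, we obtain
$$W_{N+1}E_{N+1}\le E_1+\sum_{n\le N}m_n'h_n,\qquad m_n':=W_{n+1}-W_n=\frac{1-\theta_n}{b_{n+1}}\,m_n .$$
The divergence of $\sum(1-\theta_n)$ implies $\sum_{n\le N}m_n'=W_{N+1}-1\to\infty$. As $(b_n)$ is nondecreasing, Lemma 4 applies, and $E_n\to0$.

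By (18) and (19), $A_nw_n\to0$ and $u_n\to x^\dagger$ in norm. By (15), $x_n\to x^\dagger$ and $t_n(x_n-x_{n-1})=\bar u_n-x_{n-1}\to0$. Remark 2 gives the convergence of $(y_n)$ and $(r_n)$. ∎

## 4 An example without norm convergence

The conclusion of Theorem 3 (i) cannot be strengthened to norm convergence.

**Theorem 4.** *Let the parameters be admissible, with $t_n\to\infty$ and $\sum(1-\theta_n)<\infty$, and let $\gamma>0$. There is a convex function $f$ on $\ell^2$, with a $1/\gamma$-Lipschitz gradient and a minimizer, such that for $g=0$ and $x_0=0$ the sequence $(x_n)$ does not converge in norm.*

For FISTA with the parameters $\tau_n$ this is due to Bauschke and Tung [4]. As in Hundal's example [12], our iterates travel along an orthogonal sequence. As in [18], they are driven by weaker and weaker forces on separated time scales.

*Proof.* By scaling, let $\gamma=1$. We prescribe the vectors $p_n$, set $q_n=0$, and define the iterates by (6)–(9). Then (16) and (6) give
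$$y_{n-1}=x_n+p_n,\qquad W_nu_n=-\sum_{i\le n}W_ib_ip_i .$$
It suffices to find a continuous convex function $h$, with a minimizer, such that $p_n\in\partial h(x_n)$ for all $n\ge1$. Indeed its Moreau envelope $f(y)=\min_x h(x)+\frac12\|x-y\|^2$ has the same minimizers and a $1$-Lipschitz gradient, and $\nabla f(x_n+p_n)=p_n$.

*The trajectory.* Let $W=\lim W_n<\infty$, $M_0=0$ and $M_n=W_nA_n$. Take orthogonal vectors $(e_k)_{k\ge0}$ with $\|e_k\|^2=1+2^{-k-1}$. For $k\ge1$, set
$$d_k=e_{k-1}-e_k,\qquad \ell_k(x)=\langle d_k,x+e_0\rangle,\qquad \xi_k=\tfrac12(e_{k-1}+e_k)-e_0 .$$
Given integers $0=N_0<N_1<\cdots$, we let
$$p_n=c_kd_k\quad\text{for }N_{k-1}<n\le N_k,\qquad c_k=\frac{W}{M_{N_k}-M_{N_{k-1}}}.$$
For $n\ge1$ with $N_{k-1}\le n\le N_k$, we obtain
$$u_n=\frac W{W_n}\big((1-\sigma_n)e_{k-1}+\sigma_ne_k-e_0\big),\qquad\sigma_n=\frac{M_n-M_{N_{k-1}}}{M_{N_k}-M_{N_{k-1}}}.$$
In particular $\ell_j(x_n)\le K$ for all $j$ and $n$, where $K>0$ does not depend on the $N_k$. This formula also gives two properties.

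(a) The positive part of $\ell_k(u_n)$ is nonincreasing for $N_{k-1}\le n\le N_k$. For $k=1$ this follows from $u_0=0$ and $u_n=-c_1A_nd_1$. For $k\ge2$ it follows from
$$\ell_k(u_n)=\frac W{W_n}\big((1-\sigma_n)\|e_{k-1}\|^2-\sigma_n\|e_k\|^2\big).$$

(b) For $n\ge N_k$, $\ell_k(u_n)\le0$. Indeed $u_n+e_0$ is then the sum of a non positive multiple of $e_0$ and of a non negative combination of the $e_j$, $j\ge k$.

*Choice of the times.* Fix $N_1,\dots,N_{k-1}$ and let $N_k\to\infty$. Then $c_k\to0$. Since $W_n\to W$, formula (15) expresses $x_{N_k}$, up to $o(1)$, as a Riemann sum of mesh $O(1/t_{N_k})$ for
$$\int_0^1\big((1-\sigma)e_{k-1}+\sigma e_k-e_0\big)\,d\sigma=\xi_k .$$
Moreover $\ell_k(\xi_k)=2^{-k-2}$ and $\ell_{k+1}(\xi_k)>\frac12$.

Write $\lambda_k=\ell_k(x_{N_k})$ and $\eta_k=\lambda_k/t_{N_k+1}$. We can thus choose the $N_k$ successively so that, for all $k\ge1$,
$$\|x_{N_k}-\xi_k\|\le\frac1k,\qquad0<\lambda_k<\frac14<\ell_{k+1}(x_{N_k}),\qquad c_{k+1}\le c_k\min\Big(\frac12,\frac{\eta_k}K\Big).\tag{25}$$
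Note that $\ell_1(x_0)>\frac14$ as well.

*The function.* We claim that $\ell_k(x_n)\ge\lambda_k$ for $N_{k-1}\le n\le N_k$. This holds for $n=N_{k-1}$. If it first failed at $n$, (15) would give $\ell_k(\bar u_n)<\lambda_k$. By (a), we would have $\ell_k(u_i)<\lambda_k$ for $n\le i\le N_k$. Then (15) would give $\ell_k(x_{N_k})<\lambda_k$, which is false.

On the other hand, (b) and (15) give $\ell_k(x_n)\le\lambda_k-\eta_k$ for all $n>N_k$.

Define
$$\psi_k=c_k(\ell_k-\lambda_k+\eta_k),\qquad h=\sup_k\psi_k .$$
The function $h$ is convex and Lipschitz. Since $c_k\to0$, we have $h\ge0=h(-e_0)$. For $N_{k-1}<n\le N_k$, the preceding estimates give
$$\psi_k(x_n)\ge c_k\eta_k,\qquad \psi_j(x_n)\le0\quad(j<k),\qquad\psi_j(x_n)\le Kc_j\le c_k\eta_k\quad(j>k).$$
Hence $h(x_n)=\psi_k(x_n)$ and $p_n=\nabla\psi_k\in\partial h(x_n)$. Finally, (25) shows that $(x_{N_k})$ is not a Cauchy sequence. ∎

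For the choices (A) and (B), Corollary 2 and Theorem 4 give a complete answer: the iterates converge in norm on every problem (1) if and only if $a>2$.
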